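# Bounds on the Log-Concavity Threshold for Convexity of Mutual Information along the Fokker-Planck Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t\sim\mu_t$ follow the Fokker-Planck flow on $\mathbb R^N$ with a smooth potential $V\ge0$ such that $e^{-V}$ is integrable and $\frac14|\nabla V|^2-\frac12\Delta V$ is convex and bounded below. For $\theta=\frac12$, Zou, Fan, Gao and Wang showed that $I(X_0;X_t)$ is convex in $t$ if $e^{\theta V}\mu_0$ is log-concave, and is convex for $t>T$ if $e^{\theta V}\mu_T$ is log-concave. We ask how far $\theta$ can be lowered over this class of potentials. In the second statement it cannot be lowered at all, and in the first it cannot be lowered below $\frac14$. Both bounds come from one potential whose ground state has Airy tails. On the other hand, the first statement remains true with $\theta=\frac3{10}$ in dimension one, and with $\theta=\frac12-\frac1{8+4\sqrt{N+1}}$ in dimension $N$. Its exact threshold remains open.

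## I. Introduction

The Fokker-Planck (FP) equation governs the law of a diffusion. If the initial state $X_0$ is viewed as an input and the state $X_t$ as an output, the diffusion becomes a channel whose noise accumulates in time [2]. The mutual information $I(t)=I(X_0;X_t)$ is nonincreasing, and its convexity means that information is lost at a nonincreasing rate.

Wibisono and Jog proved convexity along the heat flow for log-concave inputs [3], and along the Ornstein-Uhlenbeck (OU) flow for sufficiently strongly log-concave inputs [4]. They also showed that it can fail for mixtures. Zou, Fan, Gao and Wang [1] treated the drift $-\nabla V$ when the associated Schrödinger potential is convex. Their Theorem 3 gives convexity for all times if $e^{V/2}\mu_0$ is log-concave. Their Corollary 2 gives convexity after time $T$ if $e^{V/2}\mu_T$ is log-concave. They propose weakening these assumptions as a future direction.

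The constant $\frac12$ comes from the formula for $I''$, which has one nonnegative term and one term containing $\nabla^2\log(e^{V/2}\mu_t)$. The same Hessian governs the relative Fisher information between two solutions, and Wibisono [5] showed that this quantity need not decrease along the OU flow. That example gives no obstruction for $I(t)$, because any log-concave input yields convexity along the OU flow (Remark 1). We know of no earlier lower bound on the constants in [1].

Our first main result supplies such bounds. We construct one potential satisfying the assumptions of [1] for which Theorem 3 of [1] fails with any constant below $\frac14$, and Corollary 2 of [1] fails with any constant below $\frac12$. On a half-line the process is the Ferrari-Spohn diffusion [6]. When it starts far from the origin, its fluctuations approach a Brownian bridge, which can lose information at an increasing rate shortly before it is pinned.

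Our second main result shows that the two statements have different thresholds. For the same class of potentials, Theorem 3 of [1] holds with the constant $\frac3{10}$ in dimension one, and with an explicit constant below $\frac12$ in every dimension. The proof does not propagate a pointwise Hessian bound. It controls the non-log-concavity of the posterior on average, using the term of $I''$ that [1] discards.

Section II describes the flow and its kernel. Section III introduces the threshold and the quantities used in the proofs. Section IV states the results, and Section V discusses what remains open. The proofs are in the appendices.

## II. The FP Flow and Its Kernel

Consider the diffusion in $\mathbb R^N$ and its FP equation,

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad \partial_t\mu_t=\Delta\mu_t+\nabla\cdot(\mu_t\nabla V).$$

The function $\gamma_t=e^{V/2}\mu_t$ solves $\partial_t\gamma=\Delta\gamma-c\gamma$, where $c=\frac14|\nabla V|^2-\frac12\Delta V$. We work throughout with the potentials of [1].

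**Assumption 1.** $V$ is smooth and nonnegative, $e^{-V}$ is integrable, and $c$ is convex and bounded below.

Let $B$ be the bridge of $\sqrt2W$ from $x$ to $y$ in time $t$. By the Feynman-Kac formula, the transition density is

$$p_t(y|x)=e^{(V(x)-V(y))/2}K_t(x,y),\qquad K_t(x,y)=\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{N/2}}\;\mathbb E\,e^{-\int_0^tc(B_s)ds}.\tag{1}$$

The kernel $K_t$ is smooth and positive. We write $A=-\log K_t$.

**Lemma 1.** *Under Assumption 1:*

*(a) $V$ is convex, and $A(x,y)-|x-y|^2/4t$ is convex in $(x,y)$.*

*(b) $\|\nabla_x\nabla_yA\|_{\rm op}\le\frac1{2t}$. If $N=1$, then $0\le-\partial_x\partial_yA\le\frac1{2t}$.*

*Proof.* See Appendix A. ∎

Part (a) goes back to Brascamp and Lieb [7]. The sign in (b) is the classical total positivity of one-dimensional diffusions [8].

## III. Log-concavity and Fisher-Type Quantities

### A. Relative and Strong Log-concavity

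**Definition 1.** A probability density $\mu$ is *$\theta V$-relatively log-concave* if $e^{\theta V}\mu$ is log-concave. It may vanish outside a convex set.

Since $V$ is convex, this condition becomes stronger as $\theta$ increases.

**Definition 2.** Let $\theta_N$ be the infimum of all $\theta$ with the following property. For every $V$ on $\mathbb R^N$ satisfying Assumption 1, and every continuous $\theta V$-relatively log-concave $\mu_0$ with $\gamma_0$ bounded, $I(t)$ is convex on $(0,\infty)$.

Theorem 3 of [1] gives $\theta_N\le\frac12$.

A density $\nu$ is *$\lambda$-strongly log-concave* if $e^{\lambda|x|^2/2}\nu$ is log-concave. We use three known inequalities.

**Lemma 2.** *Let $\nu$ be $\lambda$-strongly log-concave with $\lambda>0$, and let $f$ be smooth and $1$-Lipschitz.*

*(a) [7] $\operatorname{Var}_\nu f\le1/\lambda$.*

*(b) [9] For every smooth positive density $\rho$, if $\nu$ is also smooth and positive, then $D(\rho\|\nu)\le\frac1{2\lambda}\mathbb E_\rho|\nabla\log(\rho/\nu)|^2$.*

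*(c) [10] For every smooth $h$ with compact support, $|\operatorname{Cov}_\nu(f,h)|\le\frac1\lambda\mathbb E_\nu|\nabla h|$.*

Part (c) is stated in [10] for smooth positive $\nu$. The general case follows by convolving $\nu$ with a Gaussian of vanishing variance.

### B. The Posterior Score

Suppose that $\mu_0$ has compact support. Fix $t>0$ and write $(X,Y)=(X_0,X_t)$. Define

$$S(x,y)=\nabla_y\log\frac{p_t(y|x)}{\mu_t(y)},\qquad F(y)=\mathbb E[SS^\top\mid Y=y],$$

$$M(y)=\mathbb E[\nabla_y^2A\mid Y=y],\qquad \kappa(x,y)=\nabla_y^2A(x,y)-M(y).$$

The function $S$ is the score of the posterior with respect to $y$, and $S=-\nabla_yA+\mathbb E[\nabla_yA\mid Y=y]$. Differentiating once more gives

$$\mathbb E[S\mid Y]=0,\qquad\nabla_yS=-F-\kappa,\qquad\nabla^2\log\gamma_t=F-M.\tag{2}$$

By Lemma 1, $M\succeq\frac1{2t}\mathrm{Id}$ and $S$ is $\frac1{2t}$-Lipschitz in $x$. In particular, $S$ and $F$ are bounded. If $N=1$, then $S$ is also nondecreasing in $x$.

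With $\|\cdot\|$ denoting the Hilbert-Schmidt norm, put

$$\Phi=\mathbb E|S|^2=\mathbb E\operatorname{tr}F,\qquad Q=\mathbb E\|F\|^2,\qquad\Psi=\mathbb E\|\nabla_yS\|^2=Q+\mathbb E\|\kappa\|^2.\tag{3}$$

Thus $\Phi$ and $\Psi$ are the backward Fisher informations of first and second order [2], [3].

## IV. Convexity of Mutual Information

### A. Derivatives of Mutual Information

The next formula is the second-derivative formula of [1, Theorem 2], with $\Psi$ defined as in (3); see also [5, Lemma 2]. We include a proof so that no decay assumption is needed.

**Lemma 3.** *Let Assumption 1 hold and let $\mu_0$ have compact support. Then $I'=-\Phi$ is locally absolutely continuous on $(0,\infty)$. For almost every $t$, $\Psi$ is finite and*

$$I''=2\Psi+4\,\mathbb E\langle M-F,F\rangle\;\ge\;2\left(\Psi+\frac\Phi t-2Q\right).\tag{4}$$

*Proof.* See Appendix B. ∎

The hypothesis of [1] ensures that $F\preceq M$. Since $\Psi\ge Q$, the weaker bound $F\preceq2M$ would already suffice.

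**Remark 1.** For the OU potential $V=|x|^2/2$ we have $M=\frac12\coth t\cdot\mathrm{Id}$. A log-concave input stays log-concave, so (2) gives $F-M\preceq\frac12\mathrm{Id}\preceq M$. Hence $I$ is convex. The truncation in Appendix F extends this to log-concave inputs with unbounded support.

### B. Lower Bounds on the Constants

**Theorem 1.** *For every $N\ge1$ there is a potential $V$ on $\mathbb R^N$, satisfying Assumption 1, with the following property. Given $\theta<\frac14$, $\theta'<\frac12$ and $T_0>0$, there are a continuous compactly supported density $\mu_0$ and a time $T\ge T_0$ such that*

1. *$\mu_0$ is $\theta V$-relatively log-concave;*
2. *$\mu_T$ is $\theta'V$-relatively log-concave;*
3. *$I(X_0;X_t)$ is not convex on $(T,\infty)$.*

*Proof.* See Appendix C. ∎

In this example $\gamma_0$ is bounded and $\mu_T$ is smooth, so the remaining hypotheses of [1] hold.

**Corollary 1.** *In every dimension, $\theta_N\ge\frac14$, and the constant $\frac12$ in Corollary 2 of [1] cannot be replaced by a smaller one.*

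Since $T_0$ is arbitrary, no waiting time depending only on $V$ and $\theta$ restores convexity when $\theta<\frac14$.

### C. Convexity below One Half

Let $\mu_0=ge^{-\theta V}$, where $0<\theta\le\frac12$ and $g$ is log-concave with compact support. By scaling, it will be enough to consider $t=\frac12$. Formula (1) gives the factorization

$$\mu_{0|t}(x|y)\;\propto\;\underbrace{g(x)K_t(x,y)^{2\theta}}_{\propto\;\nu_y(x)}\;p_t(y|x)^{1-2\theta}.\tag{5}$$

By Lemma 1, the density $\nu_y$ is $2\theta$-strongly log-concave. The last factor need not be log-concave in $x$. Put

$$\sigma(x,y)=\nabla_x\log p_t(y|x),\qquad a=\frac{1-2\theta}{2\theta}.$$

We first bound $F$ at a fixed output, with an error involving $\sigma$.

**Lemma 4.** *In this setting, with $t=\frac12$, every unit vector $v$ satisfies*

$$v^\top F(y)v\le1+a+a\,\mathbb E\big[\,|S\cdot v|\,|\sigma|\;\big|\;Y=y\big].\tag{6}$$

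*If $N=1$, then*

$$F(y)\le1+a+a\,\mathbb E[S\sigma\mid Y=y].\tag{7}$$

*Proof.* See Appendix D. ∎

We then bound the error by integrating over the output at a fixed input.

**Lemma 5.** *In the same setting, suppose that $\Psi<\infty$. Then*

$$\big(\mathbb E|S|^2|\sigma|^2\big)^{1/2}\le\sqrt\Psi+\sqrt{\Psi+2N\Phi}.\tag{8}$$

*If $N=1$, then*

$$\mathbb E[FS\sigma]\le\tfrac12\Phi+\tfrac12(\Psi-Q).\tag{9}$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *Let Assumption 1 hold and let $\mu_0$ be a $\theta V$-relatively log-concave density on $\mathbb R^N$. Suppose that either*

$$N=1\ \text{ and }\ \theta\ge\frac3{10},\qquad\text{or}\qquad\theta\ge\frac12-\frac1{8+4\sqrt{N+1}}.$$

*Then $I(X_0;X_t)$ is finite and convex on $(0,\infty)$.*

*Proof.* See Appendix F. ∎

Theorem 2 requires neither continuity of $\mu_0$ nor boundedness of $\gamma_0$.

**Corollary 2.** *We have $\frac14\le\theta_1\le\frac3{10}$, and $\frac14\le\theta_N\le\frac12-\frac1{8+4\sqrt{N+1}}$ for all $N$.*

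## V. Discussion and Future Work

Under Assumption 1, the constant $\frac12$ is optimal when relative log-concavity is imposed at an intermediate time. It is not optimal in any dimension when the condition is imposed on the input. The difference can be seen in (4). The margin $\Phi/t$ is set by the time elapsed since the input, and at a late time it can be too small to absorb a slight failure of log-concavity of $\gamma_T$.

We have not determined $\theta_N$. If the last factor in (5) were log-concave, Lemma 2(a) would give $F\preceq\frac1{2\theta}\mathrm{Id}$, and $\theta=\frac14$ would suffice. This is the situation for the limiting Gaussian channel in Appendix C. We expect that $\theta_1=\frac14$, but the term $\frac12\Phi$ in (9) prevents our argument from proving it. We also do not know whether $\sup_N\theta_N<\frac12$.

## Appendix A: Proof of Lemma 1

Let $\varepsilon=t/n$, and let $\varphi_s$ be the density of $\mathcal N(0,2s\,\mathrm{Id})$. Define

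$$k_1(x,y)=\varphi_\varepsilon(x-y),\qquad k_{j+1}(x,y)=\int k_j(x,z)e^{-\varepsilon c(z)}\varphi_\varepsilon(z-y)\,dz.$$

Then $k_j(x,y)/\varphi_{j\varepsilon}(x-y)=\mathbb E\exp(-\varepsilon\sum_{i=1}^{j-1}c(B_{i\varepsilon}))$, where $B$ is the bridge of duration $j\varepsilon$. The bridge is a linear function of $(x,y)$ plus a fixed Gaussian process. By Prékopa's theorem, this ratio is therefore log-concave in $(x,y)$. Since $c$ is continuous and bounded below, $k_n\to K_t$ pointwise. This proves the assertion about $A$ in (a).

The function $e^{-V/2}$ is a positive $L^2$ solution of $(-\Delta+c)\psi=0$, so it is the ground state. As $t\to\infty$, the log-concave functions $\int K_t(\cdot,y)e^{-|y|^2}dy$ converge in $L^2$ to a positive multiple of it. Hence $V$ is convex.

For (b), we show by induction that $\|\nabla_x\nabla_y\log k_j\|_{\rm op}\le\frac1{2j\varepsilon}$. This is clear for $j=1$. Differentiating under the integral gives

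$$\nabla_x\nabla_y\log k_{j+1}(x,y)=\operatorname{Cov}\Big(\nabla_x\log k_j(x,Z),\ \frac Z{2\varepsilon}\Big),$$

where $Z$ has density proportional to the integrand. This density is $(\frac1{2j\varepsilon}+\frac1{2\varepsilon})$-strongly log-concave. By Cauchy-Schwarz and Lemma 2(a), the covariance has operator norm at most

$$\frac1{2j\varepsilon}\cdot\frac1{2\varepsilon}\cdot\Big(\frac1{2j\varepsilon}+\frac1{2\varepsilon}\Big)^{-1}=\frac1{2(j+1)\varepsilon}.$$

For $N=1$ it is, again by induction, a covariance of two nondecreasing functions of $Z$, so it is nonnegative. These bounds are equivalent to bounds on the mixed second differences of $\log k_n$, which pass to the pointwise limit. ∎

## Appendix B: Proof of Lemma 3

All spatial derivatives here are in $y$. Write $p=p_t(y|x)$, $\ell=\log(p/\mu_t)$ and $\mathcal L=\Delta-\nabla V\cdot\nabla$. For a smooth function $f$, (1) gives

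$$(\partial_t-\mathcal L^*)(pf)=p\,\mathcal Df,\qquad\mathcal D=\partial_t-\Delta+2\nabla A\cdot\nabla.$$

Since $pe^{-\ell}=\mu_t$, we have $\mathcal De^{-\ell}=0$, that is, $\mathcal D\ell=-|S|^2$. Taking the gradient and using (2), we get $\mathcal DS=-2(\nabla^2A+\nabla S)S=-2(M-F)S$. Thus

$$\mathcal D\ell=-|S|^2,\qquad\mathcal D|S|^2=-2\|\nabla S\|^2-4S^\top MS+4S^\top FS.\tag{10}$$

Place the origin at a minimum of $V$, so that $y\cdot\nabla V\ge0$. Let $\zeta$ be smooth and radially nonincreasing, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. With $\zeta_R=\zeta(\cdot/R)$,

$$\frac d{dt}\mathbb E[f\zeta_R]=\mathbb E[\zeta_R\mathcal Df]+\mathbb E[f\mathcal L\zeta_R],\qquad|\mathcal L\zeta_R|\le\frac C{R^2}(1+y\cdot\nabla V)\mathbf 1_{|y|\le2R}.$$

Fix $0<t_1<t_2$. For $t\in[t_1,t_2]$ and $x\in\operatorname{supp}\mu_0$ we have $|S|\le C$, and hence $|\ell|\le C(1+|y|)$. Itô's formula for $|X_t|^2$, with localization, gives

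$$\int_0^{t_2}\mathbb E[X_t\cdot\nabla V(X_t)]\,dt\le\tfrac12\mathbb E|X_0|^2+Nt_2.$$

So for both $f=\ell$ and $f=|S|^2$, the integral of $\mathbb E[f\mathcal L\zeta_R]$ over $[t_1,t_2]$ is $O(1/R)$.

Let $R\to\infty$. The terms $\|\nabla S\|^2$ and $S^\top MS$ in (10) are nonnegative, and the other terms are bounded. Monotone and dominated convergence give

$$I(t_2)-I(t_1)=-\int_{t_1}^{t_2}\Phi\,dt,\qquad\Phi(t_1)-\Phi(t_2)=\int_{t_1}^{t_2}\big(2\Psi+4\mathbb E\langle M,F\rangle-4Q\big)dt.$$

In particular $\Psi$ is locally integrable. The inequality in (4) follows from $M\succeq\frac1{2t}\mathrm{Id}$. ∎

## Appendix C: Proof of Theorem 1

It suffices to take $N=1$. In higher dimension, the potential $\sum_iV(x_i)$ and the input $\mu_0^{\otimes N}$ preserve all the hypotheses and multiply $I$ by $N$. We may also assume that $\theta>0$.

**Step 1: The potential.** Let $c_0$ be smooth, even and convex, with $c_0(x)=|x|$ for $|x|\ge1$. Let $E$ be the lowest eigenvalue of $-\partial_x^2+c_0$, and put $c(x)=c_0(x+E)-E$. Then $c(x)\ge x$ everywhere, with equality for large $x$.

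Let $\psi>0$ be the ground state of $-\partial_x^2+c$, normalized by $\max\psi=1$, so that $\psi''=c\psi$. Put $U=-\log\psi$ and $V=2U$. Then $c=(U')^2-U''$, and Assumption 1 holds.

For large $x$, $\psi$ is a multiple of the Airy function $\operatorname{Ai}$. Its asymptotics [12] give, as $x\to\infty$,

$$U=\tfrac23x^{3/2}+\tfrac14\log x+C+o(1),\qquad U'=\sqrt x+\tfrac1{4x}+O(x^{-5/2}),\qquad U''=\tfrac1{2\sqrt x}+O(x^{-2}).\tag{11}$$

Moreover $(U''\psi^2)'=-c'\psi^2$. Hence $U''(x)\psi(x)^2=\int_x^\infty c'\psi^2>0$ for $x\ge-E$. By (11) and symmetry about $-E$, there is $c_*>0$ such that

$$V''(x)\ge c_*(1+|x|)^{-1/2}\qquad\text{for all }x.\tag{12}$$

**Step 2: A Gaussian channel.** Let $g(\xi)=(1-\xi^2/R^2)_+$, and let $f$ be the density proportional to $g(\xi)e^{-\theta\xi^2/2}$. Its variance $v$ tends to $1/\theta>4$ as $R\to\infty$. Fix $R$ so that $v>4$.

For $0<s<1$, let $q$ be the joint density of

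$$\xi\sim f,\qquad\eta=(1-s)\xi+\sqrt{2s(1-s)}\,Z,$$

where $Z$ is an independent standard Gaussian. Put $I_\infty(s)=I(\xi;\eta)$.

The signal-to-noise ratio of this channel is $\rho=(1-s)/2s$. For a bounded input of variance $v$, the mutual information of the Gaussian channel is $\frac v2\rho-\frac{v^2}4\rho^2+O(\rho^3)$ as $\rho\to0$ [11, (8) and (61)]. Substituting $s=1-r$ gives

$$I_\infty(1-r)=\frac v4r-\frac{v(v-4)}{16}r^2+O(r^3).$$

Put $\delta=\frac12-\theta'>0$. Since $v>4$, we can fix $r\in(0,\frac18)$ so small that

$$I_\infty(1-3r)-2I_\infty(1-2r)+I_\infty(1-r)<0\qquad\text{and}\qquad6rR^2\le\delta c_*.\tag{13}$$

**Step 3: The inputs.** Let $n$ be large. For fixed $s\in[0,1)$, put $m=n(1-s)$ and

$$U_{n,s}(z)=U(m^2+\sqrt n\,z)-U(m^2)-m\sqrt n\,z.$$

By (11), $U_{n,s}'(0)\to0$, and $U_{n,s}(z)\to z^2/(4(1-s))$ locally uniformly. By convexity, $U_{n,s}(z)\ge-|z|$ for all $z$ once $n$ is large.

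Let $X_0=n^2+\sqrt n\,\xi$, where $\xi$ has density $f_n\propto g\,e^{-2\theta U_{n,0}}$. Then $f_n\to f$ uniformly. The density $\mu_0$ of $X_0$ is continuous and compactly supported. Also $e^{\theta V}\mu_0$ is a rescaled copy of $g$ times the exponential of an affine function. This proves assertion 1.

**Step 4: Convergence of the mutual information.** Fix $s\in(0,1)$, and let $q_n$ be the joint density of $\xi$ and $\eta=(X_{ns}-m^2)/\sqrt n$.

In (1), the integral $\int_0^tB_u\,du$ is Gaussian with mean $t(x+y)/2$ and variance $t^3/6$. Since $c(x)\ge x$,

$$K_t(x,y)\le\frac1{\sqrt{4\pi t}}\exp\Big(-\frac{(x-y)^2}{4t}-\frac{t(x+y)}2+\frac{t^3}{12}\Big).$$

At $t=n-m$, $x=n^2+\sqrt n\,\xi$ and $y=m^2+\sqrt n\,\eta$, the exponent equals

$$-\tfrac23(n^3-m^3)-n\sqrt n\,\xi+m\sqrt n\,\eta-\frac{(\xi-\eta)^2}{4s}.$$

Consequently

$$q_n\le\bar q_n:=\frac{f_n(\xi)}{\sqrt{4\pi s}}\exp\Big(-\frac{(\xi-\eta)^2}{4s}+U_{n,0}(\xi)-U_{n,s}(\eta)+d_n\Big),$$

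where $d_n=U(n^2)-U(m^2)-\frac23(n^3-m^3)\to-\frac12\log(1-s)$ by (11). The identity

$$-\frac{(\xi-\eta)^2}{4s}+\frac{\xi^2}4-\frac{\eta^2}{4(1-s)}=-\frac{(\eta-(1-s)\xi)^2}{4s(1-s)}$$

shows that $\bar q_n\to q$ pointwise. Also $\bar q_n\le Ce^{-\eta^2/C}\mathbf 1_{|\xi|\le R}$ for large $n$. Thus $\bar q_n\to q$ in $L^1$, and $\|\bar q_n-q_n\|_1=\int\bar q_n-1\to0$.

It follows that $q_n$ and its two marginals converge in $L^1$ under fixed Gaussian majorants. Since $|u\log u|\le C\sqrt u$ on bounded subsets of $[0,\infty)$, their differential entropies converge as well. Hence $I(X_0;X_{ns})\to I_\infty(s)$.

Put $T=n(1-4r)$. For large $n$ we have $T\ge T_0$, and (13) gives assertion 3.

**Step 5: Relative log-concavity at time $T$.** Take $s=1-4r\ge\frac12$, so that $m=4rn$. Since $e^{\theta'V}\mu_T=e^{-\delta V}\gamma_T$, we must show that $(\log\gamma_T)''\le\delta V''$ on the whole line.

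Let $w(y)=\operatorname{Var}(\xi\mid X_T=y)\le R^2$. The score $S$ is centered and $\frac1{2T}$-Lipschitz in $x$, so (2) gives

$$(\log\gamma_T)''(y)\le\frac{n\,w(y)}{4T^2}-\frac1{2T}=\frac{w(y)-2s}{4ns^2}.\tag{14}$$

Suppose first that $|y|\le25r^2n^2$. The right side of (14) is at most $R^2/n$. For large $n$, (12) and (13) give $\delta V''(y)\ge\delta c_*/(6rn)\ge R^2/n$, as required.

Suppose next that $|y|>25r^2n^2$, so that $|\eta|\ge9r^2n^{3/2}$. By (14), it suffices to show that $w(y)\le1$. Under $q$, the conditional law of $\xi$ concentrates at $R$ as $\eta\to+\infty$. Choose $L$ with

$$\mathbb E_q\big[(R-\xi)^2\mid L\le\eta\le L+1\big]<1.$$

By Step 4, the same inequality holds under $q_n$ for large $n$.

The derivative in $y$ of $\mathbb E[(R-\xi)^2\mid X_T=y]$ is the conditional covariance of $(R-\xi)^2$ and $S$. It is nonpositive, because $(R-\xi)^2$ is nonincreasing on $[-R,R]$ and $S$ is nondecreasing in $x$. Hence $w(y)\le\mathbb E[(R-\xi)^2\mid X_T=y]<1$ whenever $\eta\ge L+1$. The same argument with $(R+\xi)^2$ covers $\eta\le-L-1$. For large $n$ this proves assertion 2. ∎

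## Appendix D: Proof of Lemma 4

Fix $y$, and write $\pi=\mu_{0|t}(\cdot|y)$. By (5), $\pi=\omega\nu_y$, where $\omega$ is smooth and positive and $\nabla\log\omega=(1-2\theta)\sigma$.

Apply Lemma 2(c) to $\nu_y$, with $f=S\cdot v$ and $h=\omega f$. Since $\nu_y$ has compact support, $h$ may be cut off away from that support. The function $f$ is $1$-Lipschitz, and $\mathbb E_{\nu_y}h=\mathbb E_\pi f=0$. Therefore

$$v^\top Fv=\operatorname{Cov}_{\nu_y}(f,h)\le\frac1{2\theta}\,\mathbb E_\pi\big|\nabla f+(1-2\theta)f\sigma\big|.$$

Since $\frac1{2\theta}=1+a$, this gives (6).

Now let $N=1$ and assume $F(y)>0$, as otherwise (7) is trivial. On the interior $(x_-,x_+)$ of the support write $\nu_y=e^{-G}$, where $G$ is $2\theta$-strongly convex. Let $G'$ be its right derivative. A log-concave density has bounded variation, so $G'$ is $\pi$-integrable.

The function $S$ is nondecreasing and centered. Hence it has a zero $x_0\in(x_-,x_+)$, and $S(x_-)\le0\le S(x_+)$. Integrating $(S\pi)'$ gives

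$$0\le[S\pi]_{x_-}^{x_+}=\mathbb E_\pi\partial_xS-\mathbb E_\pi[SG']+(1-2\theta)\mathbb E_\pi[S\sigma].$$

Here $\partial_xS\le1$. Moreover $S$ has the sign of $x-x_0$ and $|S|\le|x-x_0|$, so

$$\mathbb E_\pi[SG']=\mathbb E_\pi\big[S\,(G'-G'(x_0))\big]\ge2\theta\,\mathbb E_\pi[S(X-x_0)]\ge2\theta F.$$

Together these prove (7). ∎

## Appendix E: Proof of Lemma 5

Fix $x$, and write $p=p_{1/2}(\cdot|x)=e^{-P}$. By Lemma 1, $\nabla^2P\succeq\mathrm{Id}$, and $\sigma$ is $1$-Lipschitz in $y$. If $N=1$, then $\sigma$ is also nondecreasing in $y$.

Differentiating $\int p\,dy=1$ in $x$ gives $\int\sigma p\,dy=0$. This is justified because $|\sigma|\le C(1+|y|)$ locally uniformly in $x$, and $p$ has Gaussian tails. Below, $Y'$ denotes a variable with density $p$ and mean $\bar y$.

**Proof of (8).** Put $\varrho(y)^2=\mathbb E|y-Y'|^2$. Then $|\sigma|\le\varrho$ and $|y-\bar y|\le\varrho$. Strong convexity gives

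$$|y-Y'|^2\le(\nabla P(y)-\nabla P(Y'))\cdot(y-Y').$$

Since $\mathbb E\nabla P(Y')=0$ and $\mathbb E[Y'\cdot\nabla P(Y')]=N$, we obtain $\varrho^2\le N+(y-\bar y)\cdot\nabla P$.

Multiply by $|S|^2p$, integrate by parts in $y$, and average over $x$. The integration by parts is valid because $S$ is bounded, $\Psi<\infty$, and $(1+|y|)|\nabla p|$ is integrable. With $H^2=\mathbb E|S|^2\varrho^2<\infty$, the result is

$$H^2\le2N\Phi+2\,\mathbb E\big[|S|\,\|\nabla_yS\|\,\varrho\big]\le2N\Phi+2H\sqrt\Psi.$$

Solving this quadratic inequality gives (8).

**Proof of (9).** Let $N=1$, and define

$$\Pi(y)=\mathbb P(Y'<y),\qquad u(y)=\mathbb E[y-Y'\mid Y'<y].$$

Because $\sigma$ is nondecreasing and centered, $\mathbb E[\sigma(Y')\mid Y'<y]\le0$. The Lipschitz bound then gives $\sigma\le u$.

Direct computation shows that $u'=1-up/\Pi$, and that

$$P'(y)+\frac{p(y)}{\Pi(y)}=\mathbb E\big[P'(y)-P'(Y')\mid Y'<y\big]\ge u(y).$$

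Hence $(pu)'\le p\,(1-u^2)$. Write $S_\pm=\max(\pm S,0)$. Using $\partial_yS=-F-\kappa$ from (2), we get

$$\begin{aligned}\partial_y\big(\tfrac12S_+^2\,pu\big)&\le p\Big(-FS_+u-\kappa S_+u+\tfrac12S_+^2-\tfrac12S_+^2u^2\Big)\\&\le p\Big(-FS_+\sigma+\tfrac12S_+^2+\tfrac12\kappa^2\mathbf 1_{S>0}\Big).\end{aligned}$$

To the left of the mode, $p(y-z)e^{z^2/2}$ is nonincreasing in $z\ge0$, so $u(y)\le1$. To the right of the mode, $u(y)=O(1+|y|)$. Thus $S_+^2pu$ vanishes at both ends of the line. Integrating in $y$ and averaging over $x$ gives

$$\mathbb E[FS_+\sigma]\le\tfrac12\mathbb ES_+^2+\tfrac12\mathbb E[\kappa^2\mathbf 1_{S>0}].$$

Apply the same argument to the density $p(-y)$ and the functions $-S(x,-y)$ and $-\sigma(x,-y)$. It gives

$$-\mathbb E[FS_-\sigma]\le\tfrac12\mathbb ES_-^2+\tfrac12\mathbb E[\kappa^2\mathbf 1_{S<0}].$$

Adding the two inequalities and using $\mathbb E\kappa^2=\Psi-Q$ proves (9). ∎

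## Appendix F: Proof of Theorem 2

Since $V$ is convex, we may take $\theta$ equal to the stated bound.

**Step 1: Compactly supported inputs.** By Lemma 3, it suffices to prove that $2Q\le\Psi+\Phi/t$ whenever $\Psi<\infty$.

The process $s\mapsto X_{2ts}/\sqrt{2t}$ is the FP flow with potential $V(\sqrt{2t}\,\cdot)$. This rescaling preserves Assumption 1, relative log-concavity and the desired inequality. So we may assume $t=\frac12$, and the goal becomes

$$2Q\le\Psi+2\Phi.\tag{15}$$

*The case $N=1$, $\theta=\frac3{10}$.* Here $a=\frac23$. Multiply (7) by $F$, take expectations and apply (9):

$$Q\le\Big(1+\frac{3a}2\Big)\Phi+\frac a2(\Psi-Q)=2\Phi+\frac13(\Psi-Q).$$

Since $\Psi\ge Q$, this implies (15).

*The case $\theta=\frac12-\frac1{8+4\sqrt{N+1}}$.* Here $1/a=3+2\sqrt{N+1}$. For each $y$, apply (6) to an orthonormal eigenbasis of $F(y)$, multiply by the eigenvalues and sum. Cauchy-Schwarz gives

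$$\|F\|^2\le(1+a)\operatorname{tr}F+a\|F\|\,\mathbb E\big[|S||\sigma|\mid Y\big].$$

Taking expectations and applying Cauchy-Schwarz and (8), we get

$$Q\le(1+a)\Phi+a\sqrt Q\,\big(\sqrt\Psi+\sqrt{\Psi+2N\Phi}\big).\tag{16}$$

Suppose that (15) fails. Then $Q>0$. With $z=\Phi/Q$ we have $\Psi<2(1-z)Q$, and $\Psi\ge Q$ forces $z<\frac12$. Substituting in (16) and rearranging gives

$$\frac1a\le\frac z{1-z}+\sqrt{\frac2{1-z}}+\sqrt{\frac2{1-z}+\frac{2Nz}{(1-z)^2}}.$$

The right side is strictly increasing in $z$ and equals $3+2\sqrt{N+1}$ at $z=\frac12$. This is a contradiction, so (15) holds.

**Step 2: General inputs.** The density $\mu_0$ is log-concave, so it has a finite second moment. By Lemma 1, each $p_t(\cdot|x')$ is $\frac1{2t}$-strongly log-concave, and

$$\Big|\nabla_y\log\frac{p_t(y|x)}{p_t(y|x')}\Big|\le\frac{|x-x'|}{2t}.$$

Let $X_0'$ be an independent copy of $X_0$. Convexity of relative entropy and Lemma 2(b) give

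$$I(t)\le\mathbb E\,D\big(p_t(\cdot|X_0)\,\|\,p_t(\cdot|X_0')\big)\le\frac{\mathbb E|X_0-X_0'|^2}{4t}<\infty.$$

Let $I_n(t)$ be the mutual information for the input conditioned on $|X_0|\le n$. This input is still $\theta V$-relatively log-concave, so $I_n$ is convex by Step 1.

Mutual information is nonnegative, concave in the input law, and lower semicontinuous under weak convergence of the joint law. Therefore

$$\mathbb P(|X_0|\le n)\,I_n(t)\le I(t)\le\liminf_{k\to\infty}I_k(t).$$

Hence $I_n\to I$ pointwise on $(0,\infty)$, and $I$ is convex. ∎
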